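# Solving Zero-Sum Games with Inaccurate Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of an $\epsilon$-approximate Nash equilibrium of an $m\times n$ zero-sum game with bounded entries. The algorithm has exact access to the entries, and memoryless Gibbs samplers whose total variation error is at most a known constant $\delta<1$. Existing solvers need $\delta=O(\epsilon)$. Define $\kappa>\frac12$ by $\pi\cot\frac{\pi}{2\kappa}=\ln\frac{\delta}{1-\delta}$. For every $c\ge2$ with $c>\kappa$, we give an algorithm that uses $\widetilde O(\epsilon^{-c})$ samples and time polynomial in $\epsilon^{-1}$ and $\log(mn)$. No exponent below $\max(2,\kappa)$ is possible in time $(mn)^{o(1)}\mathrm{poly}(\epsilon^{-1})$, even with quantum queries to the entries. Within this time, the usual $\widetilde O(\epsilon^{-2})$ sample count is therefore attainable when $\delta<1/(1+e^{-\pi})\approx0.9586$, and unattainable when $\delta$ is above this threshold.

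## 1 Introduction

Sublinear-time algorithms for matrix games consist of a short outer loop and a sampler. The loop, due to Grigoriadis and Khachiyan [GK95], asks for $\widetilde O(\epsilon^{-2})$ draws from Gibbs distributions, and all polynomial dependence on the dimension lies in producing those draws. The quantum solvers of [vAG19, BGJST23, GJLW23] gain their speedups by producing them faster.

Bouland, Getachew, Jin, Sidford and Tian [BGJST23] formalize the interface between the two parts as an *approximate Gibbs oracle*. They prove that the loop tolerates sampling error proportional to $\epsilon$. That loop cannot tolerate more, since a sampler which wastes probability $\delta$ on a bad strategy puts that strategy into the output. However, a solver can also inspect the strategies it is given and change which distributions it asks for. This suggests the following question.

> *Does solving a game accurately require an accurate sampler? If the sampling error is a fixed constant, how many samples does an equilibrium cost?*

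We determine the exponent of $\epsilon^{-1}$ for every constant error, among algorithms whose running time is subpolynomial in the dimension. The main difficulty is that an inaccurate sampler may never show a $\delta$ fraction of its target distribution. Neither repetition nor rejection sampling recovers the missing part, and it may contain the whole equilibrium.

### 1.1 Zero-sum games with approximate Gibbs oracles

For $\mathbf A\in[-1,1]^{m\times n}$, a pair of distributions $(u,v)\in\Delta^m\times\Delta^n$ is an *$\epsilon$-approximate Nash equilibrium (NE)* if
$$\max_j[\mathbf A^\top u]_j-\min_i[\mathbf Av]_i\le\epsilon .$$
We use the oracle of [BGJST23], measuring its error in total variation distance (half the $\ell_1$ distance).

**Definition 1 (Gibbs oracles with error $\delta$).** On input $x\in\mathbb R^m_{\ge0}$, the *column oracle* returns a sample from a distribution within total variation distance $\delta$ of the one proportional to $\exp(\mathbf A^\top x)$. On input $x\in\mathbb R^n_{\ge0}$, the *row oracle* does the same for $\exp(-\mathbf Ax)$. The oracles are *memoryless*: the distribution used is an arbitrary fixed function of the input, and each call uses fresh randomness.

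For $\delta\in(0,1)$, let $\kappa=\kappa(\delta)>\frac12$ be the solution of
$$\pi\cot\frac{\pi}{2\kappa}=\ln\frac{\delta}{1-\delta}.\tag{1}$$
This function is increasing. It equals $1$ at $\delta=\frac12$ and $2$ at $\delta^\star:=1/(1+e^{-\pi})$, and it is asymptotic to $\frac12\ln\frac1{1-\delta}$ as $\delta\to1$. A *round* is a batch of oracle calls whose inputs are chosen together.

**Our result.** Oracles with any constant error below $1$ can be used to reach any accuracy.

**Theorem 1 (informal, see Theorem 3).** *Fix $\delta\in(0,1)$ and $c\ge1$ with $c>\kappa(\delta)$. Given exact entry access and Gibbs oracles with error $\delta$, a classical algorithm finds an $\epsilon$-approximate NE with high probability using $\widetilde O(\epsilon^{-2}+\epsilon^{-c})$ calls in $\widetilde O(\epsilon^{-c})$ rounds. Its time is polynomial in $\epsilon^{-1}$ and $\log(mn)$.*

For $\delta<\delta^\star$, this is the number of calls that [GK95] makes to an exact sampler, up to logarithmic factors. For example, suppose a quantum circuit prepares the state $\sum_j\sqrt{p_j}\,|j\rangle$ of each requested Gibbs distribution $p$ with squared overlap only $0.09$. Measuring its output gives error at most $\sqrt{0.91}<\delta^\star$, which is enough.

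### 1.2 Lower bounds

A lower bound on calls must limit other resources, since an algorithm could read all of $\mathbf A$ and never sample.

**Our result.** The exponent in Theorem 1 cannot be improved without polynomial dependence on the dimension.

**Theorem 2 (informal, see Theorem 4).** *Fix $\delta\in(0,1)$ and $c<\kappa(\delta)$. An algorithm that runs in time $(mn)^{o(1)}\mathrm{poly}(\epsilon^{-1})$ and works for all Gibbs oracles with error $\delta$ needs $\Omega(\epsilon^{-2}+\epsilon^{-c})$ calls and $\Omega(\epsilon^{-c})$ rounds, on games of size $\mathrm{poly}(\epsilon^{-1})$. This holds even if it can query entries in superposition.*

For these algorithms, the optimal exponent for calls is thus $\max(2,\kappa(\delta))$. For $\delta\ge\frac12$, the optimal exponent for rounds is $\kappa(\delta)$.

### 1.3 Related work

**Table 1. Use of Gibbs oracles in finding an $\epsilon$-approximate NE.** Logarithmic factors are omitted. The last row needs $c\ge1$ and $c>\kappa(\delta)$, and it also reads entries of $\mathbf A$.

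| Method | Error tolerated | Calls | Rounds |
|---|---|---|---|
| [GK95] | $0$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| [BGJST23] | $\epsilon/40$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| [GJLW23] | vanishing with $\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| Theorem 1 | any constant $\delta<1$ | $\epsilon^{-2}+\epsilon^{-c}$ | $\epsilon^{-c}$ |

**Oracles for games.** Besides [BGJST23], the closest work is that of Hazan and Koren [HK16]. Their model is ours with best-response oracles in place of Gibbs oracles, and in it an $n\times n$ game takes time $\widetilde\Theta(\sqrt n)$ at constant accuracy. Theorem 1 shows that constant overlap with the Gibbs distribution removes this polynomial dependence on $n$. Small approximation errors in stochastic game solvers are also treated in [CJST20]. Succinct games are solved by sampling with an NP oracle in [FIKU08], and near-optimal bounds for matrix-vector access are obtained in [KOS26].

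**Techniques.** Self-play on a skew-symmetric matrix is used in [GK95]. Our weights follow the linear multiplicative update of [CMS07], on nested time intervals as in strongly adaptive learning [DGS15]. Hierarchies of sampled pools appear in [HK16, PZ23]. We also use the standard sparsification of mixed strategies by sampling [Alt94].

Our Lemma 1 is a relative of Carleman's inequality, and is proved by Pólya's weighted-mean method [HLP34]. The random walk in its proof has Sibuya's step distribution [Sib79], and its overshoot law is a discrete form of the classical generalized arcsine law. The lower bounds use the hybrid argument of [BBBV97] and a chain that is uncovered one link at a time, as in [NY83]. That equilibria can require large support is known [FNS07].

### 1.4 Future work

We optimize calls rather than arithmetic, and our constants and logarithmic factors are large. In particular, we do not improve the runtime of fault-tolerant quantum solvers, for which accurate sampling costs only logarithmic factors. We leave open the subpolynomial factors for $\delta\ge\delta^\star$ and the round complexity for $\delta<\frac12$. It would also be interesting to know whether semidefinite programs tolerate constant trace-distance error in their Gibbs states.

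### 1.5 Organization

Section 2 fixes the model. Section 3 derives the upper bound from a refinement procedure, and states the inequality behind (1) and the formal lower bound. Section 4 constructs the refinement procedure. Appendix A proves the inequality, and Appendix B proves the lower bound.

## 2 Preliminaries

**General notation.** Inequalities between vectors, or between a vector and a scalar, are entrywise, and $\circ$ is the entrywise product. Implicit constants may depend on $\delta$ and the chosen exponents. The notation $\widetilde O$ also hides constant powers of $\log\frac{mn}{\epsilon\zeta}$, where $\zeta$ is the failure probability.

Let $\phi_\alpha(k)$ be the coefficient of $X^k$ in $(1-X)^{-\alpha}$, with $\phi_\alpha(k)=0$ for $k<0$. For $\alpha\in(0,1)$ and $k\ge0$, the sequence $\phi_\alpha(k)=\frac{\Gamma(k+\alpha)}{\Gamma(\alpha)k!}$ decreases from $\phi_\alpha(0)=1$ and is $\Theta((k+1)^{\alpha-1})$. Multiplying generating functions gives
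$$\sum_{k=0}^t\phi_\alpha(k)\,\phi_{1-\alpha}(t-k)=1\qquad(t\ge0).\tag2$$
Put $\rho_\alpha:=e^{-\pi\cot\pi\alpha}$. It increases with $\alpha$ and satisfies $\rho_\alpha\rho_{1-\alpha}=1$. By (1), it equals $\frac{1-\delta}\delta$ at $\alpha=\frac1{2\kappa}$.

**Computation and access models.** Real arithmetic and queries to entries of $\mathbf A$ are exact and have unit cost. The input to a Gibbs oracle is a classical list of its nonzero coordinates, and the answer is a classical index. The bound $\delta$ is known to the algorithm.

**Skew-symmetric form.** For a guess $\sigma\in[-1,1]$ of the game's value, let $N:=m+n$ and
$$\mathbf M:=\frac12\begin{pmatrix}0&-(\mathbf A-\sigma\mathbf 1\mathbf 1^\top)\\(\mathbf A-\sigma\mathbf 1\mathbf 1^\top)^\top&0\end{pmatrix}\in[-1,1]^{N\times N}.$$
Then $\mathbf M^\top=-\mathbf M$. We call the indices in $[N]$ *strategies*, and call the rows and the columns of $\mathbf A$ the two *sides*. Gibbs distributions are unaffected by constant shifts. Hence, for any $x\in\mathbb R^N_{\ge0}$, we can sample with error $\delta$ from the distribution proportional to $\exp(\mathbf Mx)$ on either side. We call this *sampling at $x$*.

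## 3 Overview of approach

### 3.1 Solving matrix games by repeated refinement

We look for $z\ge0$ whose norm is large compared with the largest entry of $\mathbf Mz$. The following procedure, constructed in Section 4, takes a warm start $f$. It either returns a much longer vector, or returns one that has a large payoff against $f$.

**Proposition 1.** *Let $0<\beta\le\frac12$ and $\beta<\frac1{2\kappa(\delta)}$. There is an integer $B\ge8$ with the following property. Let $L=B^K$ with $K\ge1$, let $\zeta\in(0,1)$, and put*
$$\Lambda:=\ln(6NL^3/\zeta),\qquad R:=100B\Lambda^4L^{1-\beta}.$$
*Given $f\ge0$ with $\|f\|_1\le L^\beta$, the procedure $\mathsf{Refine}(f)$ returns $z\ge0$ such that:*

1. *$\|z\|_1\ge\left(\frac34L-1-z^\top\mathbf Mf\right)\|f\|_1$;*
2. *with probability at least $1-\zeta$, $\mathbf Mz\le R$.*

*It makes $O(\Lambda^7(L+L^{4\beta}))$ calls in at most $2L$ rounds, and takes time polynomial in $L$, $\Lambda$ and $|\mathrm{supp}(f)|$. The vector $z$ is supported on $\mathrm{supp}(f)$ and the sampled strategies.*

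An output of norm $L$ would certify accuracy $R/L\approx L^{-\beta}$. Feeding the output back as the next warm start squares this accuracy.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $c\ge1$ with $c>\kappa(\delta)$. Let $\mathbf A\in[-1,1]^{m\times n}$ and $\epsilon,\zeta\in(0,\frac12)$. Given entry access and Gibbs oracles with error $\delta$, there is a classical algorithm that outputs an $\epsilon$-approximate NE with probability at least $1-\zeta$. It makes $\widetilde O(\epsilon^{-2}+\epsilon^{-c})$ calls in $\widetilde O(\epsilon^{-c})$ rounds, and runs in time $\mathrm{poly}(\epsilon^{-1},\log\frac{mn}\zeta)$.*

*Proof.* Take $\beta=\frac1{2c}$, and let $L$ be the least power of $B$ with $32R^2/L^2\le\epsilon/16$. Then $L=\widetilde O(\epsilon^{-c})$ and $L^{4\beta}=\widetilde O(\epsilon^{-2})$. Suppose for now that every run of $\mathsf{Refine}$ succeeds.

Fix $\sigma$. Start with a standard basis vector $z$, so that $\mathbf Mz\le R$. While $\|z\|_1<L^2/(32R)$, replace $z$ by $z':=\mathsf{Refine}(f)$, where $f:=4z/L$. This input satisfies
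$$\|f\|_1\le\frac L{8R}\le L^\beta\qquad\text{and}\qquad\mathbf Mf\le\frac{4R}L.$$
If $z'$ does not end the loop, then $z'^\top\mathbf Mf\le L/8$, and so
$$\|z'\|_1\ge\left(\tfrac58L-1\right)\tfrac4L\|z\|_1\ge2\|z\|_1 .$$
The loop therefore ends after $O(\log L)$ runs, with $\mathbf Mz\le R\le\frac\epsilon{16}\|z\|_1$.

One side carries at least half the mass of $z$. Normalizing that side gives either $u\in\Delta^m$ with $\mathbf A^\top u\le\sigma+\frac\epsilon4$, or $v\in\Delta^n$ with $\mathbf Av\ge\sigma-\frac\epsilon4$.

Now bisect on $\sigma$. Maintain an interval $[\sigma_-,\sigma_+]$ and strategies with $\mathbf A^\top u\le\sigma_++\frac\epsilon4$ and $\mathbf Av\ge\sigma_--\frac\epsilon4$, starting from $[-1,1]$ and arbitrary pure strategies. Once the interval has length at most $\frac\epsilon2$, the pair $(u,v)$ is an $\epsilon$-approximate NE.

This takes $O(\log L\log\frac1\epsilon)$ runs, and we stop if that number is exceeded. Scaling down the failure probability of each run accordingly changes only logarithmic factors. ∎

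### 3.2 Controlling the strategies that are never sampled

Both of our bounds come from the following inequality, proved in Appendix A.

**Lemma 1.** *For $\alpha\in(0,1)$ there are positive weights $w_t=\Theta((t+1)^{-2})$, $t\ge0$, with the following property. For any $s\ge1$ and real $r_1,\dots,r_{s-1}$, the numbers $a_t:=\sum_{k=1}^{s-1}\phi_\alpha(t-k)r_k$ satisfy*
$$\sum_{t\ge s}w_te^{a_t}\le\rho_\alpha\Big(w_0+\sum_{t=1}^{s-1}w_te^{a_t}\Big).$$

We describe its two uses informally.

**The algorithm.** Read $r_k$ as the payoff of one strategy at step $k$. We request Gibbs distributions in which a payoff of age $k$ is discounted by $\phi_\alpha(k)$, so the strategy has weight $e^{a_t}$ at step $t$. Once a strategy is sampled, we can choose later steps so that it stops gaining. Lemma 1 then bounds its total future weight by about $\rho_\alpha$ times its total past weight.

At every step, the stopped strategies carry about a $1-\delta$ share of the weight or more, because the oracle has to show that much. If $\rho_\alpha\delta<1-\delta$, these two facts are compatible only when the total weight stays small. This bounds the payoff of every strategy, sampled or not. To use few samples, we apply the argument to $B$ steps at a time and recurse.

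**The lower bound.** Now read $t$ as an index of strategies, with multiplicity proportional to $w_t$, and read $r$ as describing a query. Lemma 1 says that the strategies beyond the support of the query have at most about $\rho_\alpha$ times the Gibbs mass of the others. If $\rho_\alpha<\frac\delta{1-\delta}$, the oracle can omit all of them. Since $\rho_\alpha\rho_{1-\alpha}=1$, the two uses meet at the same critical value.

**Theorem 4.** *Fix $\delta\in(0,1)$ and $c<\kappa(\delta)$. There is a constant $C$ such that the following holds for all sufficiently small $\epsilon$, all $Q\ge2$ and all $n\ge(Q/\epsilon)^C$. Suppose an algorithm makes at most $Q$ Gibbs calls and quantum entry queries in total, and each call has support at most $Q$. Suppose it finds an $\epsilon$-approximate NE with probability at least $\frac12$, for every $\mathbf A\in[-1,1]^{n\times n}$ and all Gibbs oracles with error $\delta$. Then in the worst case it uses $\Omega(\epsilon^{-c})$ rounds and $\Omega(\epsilon^{-2}+\epsilon^{-c})$ calls.*

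## 4 Refinement implementation

In this section we prove Proposition 1. Fix $\alpha$ with $\beta<\alpha<\frac1{2\kappa}$ and write $\rho:=\rho_\alpha$, so that $\rho\delta<1-\delta$.

### 4.1 One level of the recursion

The first lemma is deterministic, and it fixes the constants $\theta$ and $B$.

**Lemma 2.** *There are $\theta\in(0,1)$ and an integer $B\ge8$, depending only on $\delta,\alpha,\beta$, with the following property. Let $p$ be a distribution on a finite set, and let $g_1,\dots,g_B$ be real functions on that set. Define*
$$\hat a_t:=\theta\sum_{k<t}\phi_\alpha(t-k)g_k,\qquad p_t\propto p\circ e^{\hat a_t}.$$
*Suppose that for every $t\in[B]$,*
$$\text{(i)}\ \ \mathbb E_{p_t}e^{g_t}\le e,\qquad\text{(ii)}\ \ \Pr_{p_t}\Big[\max_{k\ge t}g_k>\tfrac1B\Big]\le\delta+\theta .$$
*Then $\mathbb E_p\exp\big(B^{\beta-1}\sum_tg_t\big)\le e$.*

*Proof.* Since $\rho\delta<1-\delta$, we can choose $\theta>0$ with
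$$\Delta:=1-\delta-\theta-\rho e^{2\theta}(\delta+\theta)^{1-\theta}>0 .$$
Let $a_t:=\hat a_t+\theta g_t$ and $Z_t:=\mathbb E_pe^{\hat a_t}$. Let $E_t$ be the set on which $\max_{k\ge t}g_k\le\frac1B$. These sets increase with $t$.

Consider a point that first belongs to $E_t$ at $t=s$. For $t\ge s$ it satisfies $\hat a_t\le\theta+\theta\sum_{k<s}\phi_\alpha(t-k)g_k$. Lemma 1 with $r_k=\theta g_k$ gives, at this point,
$$\sum_{t=1}^Bw_t\mathbf 1_{E_t}e^{\hat a_t}\le e^\theta\rho\Big(w_0+\sum_{t=1}^Bw_t\mathbf 1_{E_t^c}e^{a_t}\Big).\tag3$$
At a point lying in no $E_t$ the left side is zero, so (3) holds everywhere.

Take expectations under $p$. By (ii), $\mathbb E_p[\mathbf 1_{E_t}e^{\hat a_t}]\ge(1-\delta-\theta)Z_t$. By Hölder's inequality, (i) and (ii),
$$\mathbb E_p[\mathbf 1_{E_t^c}e^{a_t}]=Z_t\,\mathbb E_{p_t}[\mathbf 1_{E_t^c}e^{\theta g_t}]\le Z_t(\delta+\theta)^{1-\theta}e^\theta .$$
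Hence $\Delta\sum_tw_tZ_t\le e^\theta\rho w_0$. Since $w_t=\Omega(B^{-2})$, we get $\mathbb E_pe^{a_t}\le e^\theta Z_t\le C_1B^2$ for a constant $C_1\ge e$ that does not depend on $B$.

By (2), $\theta\sum_tg_t=\sum_t\phi_{1-\alpha}(B-t)a_t$. The coefficients on the right are positive, and their sum is $S=O(B^{1-\alpha})$. Convexity gives
$$\mathbb E_p\exp\Big(\frac\theta S\sum_tg_t\Big)\le C_1B^2.$$
Put $\gamma:=SB^{\beta-1}/\theta=O(B^{\beta-\alpha})$, and choose $B$ so large that $\gamma\ln(C_1B^2)\le1$. Then $\gamma\le1$, and Jensen's inequality bounds the required expectation by $(C_1B^2)^\gamma\le e$. ∎

### 4.2 The procedure

$\mathsf{Refine}$ traverses a complete $B$-ary tree with $L$ leaves in depth-first order. We call its nodes *phases*, and write $|I|$ for the number of leaves under phase $I$. For a sufficiently large constant $C_0$, set
$$D:=20\Lambda^3,\qquad h:=\frac1{9L^3},\qquad\eta_I:=\frac{|I|^{\beta-1}}{5BD},\qquad S_I:=\big\lceil C_0\Lambda^6|I|^{4\beta}\big\rceil .$$
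We will use that $K+1\le\Lambda$.

Each phase $I$ has a query point $x_I$, a weight vector $\lambda_I$ and an output $z_I$. The phases on the current path from the root are *open*. We write
$$y_I:=f+\sum_{J\text{ a proper ancestor of }I}\lambda_J ,$$
which changes over time, and $\bar y_I$ for its value when $I$ opens.

> **Algorithm 1: $\mathsf{Refine}(f)$**
>
> Set the pool $P\leftarrow\emptyset$, all $z_I\leftarrow0$, and $x_{\rm root}\leftarrow0$. Run $\mathsf{Visit}({\rm root})$ and return $z_{\rm root}$.
>
> $\mathsf{Visit}(I)$:
> 1. On each side, draw $S_I$ samples at $x_I$ and add them to $P$.
> 2. If $I$ is a leaf, on each side also draw $S_I$ samples at $\ln(\frac{2N}{1-\delta})\,\bar y_I$ and add them to $P$.
> 3. Set $\lambda_I\leftarrow\frac1{NL^2}\mathbf 1_P$.
> 4. If $I$ is a leaf, run $\mathsf{Tick}$ $1/h$ times. Otherwise visit its children $I_1,\dots,I_B$ in order, with
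> $$x_{I_t}:=x_I+\theta\eta_{I_t}\sum_{k<t}\phi_\alpha(t-k)z_{I_k}.\tag4$$
>
> $\mathsf{Tick}$:
> 1. Set $y\leftarrow f+\sum_{I\text{ open}}\lambda_I$.
> 2. For each open $I$, set $z_I\leftarrow z_I+hy$ and $\lambda_I\leftarrow\lambda_I\circ(\mathbf 1+h|I|^{\beta-1}\mathbf My)$.
> 3. Call an open phase $I$ *saturated* if $\|\lambda_I\|_1\ge|I|^\beta$, and *stale* if $\|y_I-\bar y_I\|_1\ge D|I|^\beta$. Close every such phase at once, together with its open descendants, and skip its unvisited descendants.

Closed phases keep their final $\lambda_I$ and $z_I$. Skipped phases have $z_I=0$, and in the analysis we still define their query points by (4). Ticks make no Gibbs calls, and they need $\mathbf My$ only on the pool.

### 4.3 Maintaining invariants

The bounds in this subsection hold for any outcome of the samples.

**Lemma 3.** *Every visited phase $I$ satisfies the following.*

1. *At all times, $\lambda_I\ge0$ and $\|\lambda_I\|_1\le2|I|^\beta$.*
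2. *$[\mathbf Mz_I]_j\le\Lambda|I|^{1-\beta}$ for every $j$ that was in the pool when $\lambda_I$ was created.*
3. *Every tick within $I$ has $\|y-\bar y_I\|_1\le2D|I|^\beta$.*

*Proof.* Before a tick, no open phase is saturated or stale. Thus $\|y-\bar y_I\|_1\le D|I|^\beta+(K+1)|I|^\beta$, which gives the third claim.

Similarly $\|y\|_1\le L+\sum_{k\le K}B^k\le3L$. So each multiplier in a tick is $1+\xi$ with $|\xi|\le3Lh\le\frac12$. This gives the first claim.

There are at most $L/h$ ticks, so for any one coordinate the values $\xi^2$ sum to at most $9L^3h=1$. Using $\ln(1+\xi)\ge\xi-\xi^2$, we obtain
$$|I|^{\beta-1}[\mathbf Mz_I]_j\le1+\ln\big(NL^2[\lambda_I]_j\big)\le1+\ln(2NL^3)\le\Lambda .\qquad∎$$

**Lemma 4.** *At most $L/4$ leaves lie under stale phases.*

*Proof.* Fix a visited phase $J$ and a phase size $\ell<|J|$. For a visited descendant $I$ of $J$ with $|I|=\ell$, let $d_{J,I}$ be the change in $\lambda_J$ between the opening and the closing of $I$.

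The support of $\lambda_J$ lies in the pool when $I$ opens. By Lemma 3(2) and $1+\xi\le e^\xi$, each coordinate of $\lambda_J$ grows during $I$ by a factor of at most $e^b$, where $b:=\Lambda(\ell/|J|)^{1-\beta}$. Its increase is therefore at most $1-e^{-b}\le b$ times its value when $I$ closes. By Lemma 3(1) and $\beta\le\frac12$, the positive part of $d_{J,I}$ has norm at most
$$2|J|^\beta\Lambda(\ell/|J|)^{1-\beta}\le2\Lambda\ell^\beta .$$

The vectors $d_{J,I}$ sum to the total change in $\lambda_J$, which is nonnegative and starts with norm at most $1$. So the norms of their negative parts sum to at most $1$ more than the norms of their positive parts. It follows that
$$\sum_I\|d_{J,I}\|_1\le5\Lambda\ell^\beta\cdot\frac{|J|}\ell .$$
Summing over all $J$ with $|J|>\ell$ gives at most $5K\Lambda\ell^\beta L/\ell$.

A stale phase $I$ of size $\ell$ contributes at least $D\ell^\beta$ to this sum. Such phases therefore cover at most $5K\Lambda L/D$ leaves. The root is never stale, so there are $K$ sizes to consider, and $5K^2\Lambda/D\le\frac14$. ∎

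The next lemma is where skew-symmetry enters.

**Lemma 5.** *At most $1+z^\top\mathbf Mf$ leaves lie under saturated phases, where $z=z_{\rm root}$.*

*Proof.* Let $\mathcal E:=\sum_I|I|^{1-\beta}\|\lambda_I\|_1$, summed over all phases visited so far. Creating the weight vectors contributes at most $(K+1)L\cdot L^{-2}\le1$ in total. Since $y^\top\mathbf My=0$, a tick changes $\mathcal E$ by
$$h(y-f)^\top\mathbf My=h\,y^\top\mathbf Mf .$$
The vectors $hy$ sum to $z$, so at the end $\mathcal E\le1+z^\top\mathbf Mf$. A saturated phase $I$ contributes at least $|I|$ to $\mathcal E$, and all contributions are nonnegative. ∎

### 4.4 From the pool to the oracle's distribution

Lemma 3(2) controls only the sampled strategies. We now extend it to most of the distribution they were drawn from. Few samples are needed because, by Lemma 3(3), the outputs inside a phase are close to multiples of a vector known in advance.

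**Lemma 6.** *With probability at least $1-\zeta$, both of the following hold.*

1. *Every leaf $I$ has $\mathbf Mz_I\le5D$.*
2. *Let $I_t$ and $I_k$ be children of a common phase with $k\ge t$, and let $\tilde p$ be the oracle's distribution at $x_{I_t}$ on either side. Then*
$$\Pr_{j\sim\tilde p}\big[[\mathbf Mz_{I_k}]_j>3\Lambda|I_k|^{1-\beta}\big]\le\theta/B .$$

*Proof.* The first claim is trivial if $I$ is skipped. The second is trivial if $I_t$ is skipped, since $I_k$ is then skipped too.

*First claim.* Fix a side. Call a strategy *good* if its entry of $\mathbf M\bar y_I$ is within $1$ of the maximum on that side. In Step 2 of $\mathsf{Visit}$, the other strategies have Gibbs mass at most $\frac{1-\delta}2$. Each sample is therefore good with probability at least $\frac{1-\delta}2$. Except with probability $e^{-\Lambda}$, a good strategy $j^\star$ enters the pool.

By Lemma 3(3), $z_I=s\bar y_I+d$ with $0\le s\le1$ and $\|d\|_1\le2D$. For every $j$ on this side, Lemma 3(2) gives
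$$[\mathbf Mz_I]_j\le[\mathbf Mz_I]_{j^\star}+1+4D\le\Lambda+1+4D\le5D .$$

*Second claim.* Let $I$ be the parent. Put $\ell:=|I_t|$, $\mu:=\Lambda\ell^{1-\beta}$ and $V:=2D|I|^\beta\ell$. By Lemma 3(3), each child of $I$ has output $s\bar y_I+d$, where $s\in[0,L]$ is a multiple of $h$ and $\|d\|_1\le V$.

Such a $d$ is a convex combination of $0$ and the vectors $\pm Ve_j$. Draw
$$T:=\lceil2(V/\mu)^2\ln(4N)\rceil=O(\Lambda^5\ell^{4\beta})$$
of these vectors independently according to that combination. Hoeffding's inequality and a union bound show that, with positive probability, their average $\tilde d$ has $\|\mathbf M(d-\tilde d)\|_\infty\le\mu$.

Consider all sets of the form
$$\{j:[\mathbf M(s\bar y_I+\tilde d)]_j>2\mu\},$$
where $s$ is as above and $\tilde d$ is any average of $T$ such vectors. There are at most $(L/h+1)(2N+1)^T=\exp(O(\Lambda^6\ell^{4\beta}))$ of them. This family and $\tilde p$ are both determined before $I_t$ draws its samples. For large $C_0$, except with probability $e^{-\Lambda}$, the samples hit every set in the family whose $\tilde p$-mass exceeds $\theta/B$.

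Now take the set associated with the actual output $z_{I_k}$. The samples of $I_t$ are in the pool when $\lambda_{I_k}$ is created, so they satisfy $[\mathbf Mz_{I_k}]_j\le\mu$ and miss this set. Its mass is therefore at most $\theta/B$. Outside it, $[\mathbf Mz_{I_k}]_j\le3\mu$.

A union bound over at most $2L$ phases, two sides and two claims gives failure probability at most $8Le^{-\Lambda}\le\zeta$. ∎

### 4.5 Proof of Proposition 1

A leaf that lies under no stale or saturated phase performs all its ticks, and so adds at least $f$ to $z$ entrywise. The first conclusion follows from Lemmas 4 and 5.

For the second, assume the event of Lemma 6 and fix a side. Let $p_I$ be the exact Gibbs distribution at $x_I$ on that side. We show by induction from the leaves that
$$\mathbb E_{j\sim p_I}\exp\big(\eta_I[\mathbf Mz_I]_j\big)\le e .\tag5$$
For a leaf, this follows from Lemma 6(1).

For any other phase, apply Lemma 2 with $p=p_I$ and $g_t=\eta_{I_t}\mathbf Mz_{I_t}$. By (4), the distribution $p_t$ in that lemma is $p_{I_t}$, so (i) is the induction hypothesis. For (ii), note that $3\Lambda|I_k|^{1-\beta}\eta_{I_k}\le\frac1B$. By Lemma 6(2), the event $\max_{k\ge t}g_k>\frac1B$ has probability at most $\theta$ under the oracle's distribution. Its probability under $p_{I_t}$ is then at most $\delta+\theta$. Since $z_I=\sum_tz_{I_t}$ and $\eta_I=B^{\beta-1}\eta_{I_t}$, Lemma 2 yields (5).

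At the root, $p_I$ is uniform. Applying (5) on both sides gives $\mathbf Mz\le(1+\ln N)/\eta_{\rm root}\le R$.

Each phase uses one round, and the number of calls is
$$\sum_{k=0}^K\frac L{B^k}\cdot O\big(\Lambda^6B^{4\beta k}\big)=O\big(\Lambda^7(L+L^{4\beta})\big).$$
There are at most $9L^4$ ticks, and all vectors are supported on $\mathrm{supp}(f)\cup P$. This gives the time and support bounds. ∎

## A A Carleman-type inequality

We prove Lemma 1 by writing each late value $a_t$ as an average of early values.

**A random walk.** Write $(1-X)^\alpha=1-\sum_{k\ge1}q_kX^k$. The numbers $q_k=\frac{\alpha\Gamma(k-\alpha)}{\Gamma(1-\alpha)k!}$ are positive and sum to $1$. Consider the walk on $\mathbb Z$ that moves down by $k$ with probability $q_k$. For $t,\ell\ge0$, let $\omega_\alpha(t,\ell)$ be the probability that its first negative position is $-1-\ell$ when it starts at $t$. We claim that
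$$\omega_\alpha(t,\ell)=\frac{\sin\pi\alpha}\pi\cdot\frac{\Gamma(t+1+\alpha)}{t!}\cdot\frac{\Gamma(\ell+1-\alpha)}{\ell!}\cdot\frac1{t+\ell+1}.\tag6$$

The walk visits $t-k$ with probability $\phi_\alpha(k)$, because $(1-\sum_kq_kX^k)^{-1}=(1-X)^{-\alpha}$. Hence $\omega_\alpha(t,\ell)=\sum_{k=0}^t\phi_\alpha(k)q_{t+\ell+1-k}$. Equivalently,
$$\omega_\alpha(t,\ell)-\omega_\alpha(t-1,\ell+1)=\phi_\alpha(t)q_{\ell+1},\qquad\omega_\alpha(-1,\cdot)=0 .$$
The right side of (6) obeys the same recurrence, by $\Gamma(\alpha)\Gamma(1-\alpha)=\pi/\sin\pi\alpha$ and the identity
$$(t+\alpha)(\ell+1)-t(\ell+1-\alpha)=\alpha(t+\ell+1).$$
This proves (6).

**Two identities.** Let $\psi:=\Gamma'/\Gamma$, and differentiate $\sum_\ell\omega_\alpha(t,\ell)=1$ with respect to $\alpha$. The differentiated terms are $O(\ell^{-1-\alpha}\log\ell)$, locally uniformly in $\alpha$, so we may differentiate term by term. We obtain
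$$\sum_\ell\omega_\alpha(t,\ell)\,\psi(\ell+1-\alpha)=\pi\cot\pi\alpha+\psi(t+1+\alpha).\tag7$$
Directly from (6),
$$\omega_\alpha(t,\ell)\,\frac{\ell+1-\alpha}{t+\alpha}=\omega_{1-\alpha}(\ell,t).\tag8$$

**The unweighted inequality.** Let $v_\ell$ be real numbers with $|v_\ell|=O(\log(\ell+2))$. Apply (7), then Jensen's inequality, then $\psi(x)\le\ln x\le\psi(x+1)$ together with (8):
$$\begin{aligned}\exp\Big(\sum_\ell\omega_\alpha(t,\ell)v_\ell\Big)&=\rho_\alpha\exp\Big(\sum_\ell\omega_\alpha(t,\ell)\big[v_\ell+\psi(\ell+1-\alpha)-\psi(t+1+\alpha)\big]\Big)\\&\le\rho_\alpha\sum_\ell\omega_\alpha(t,\ell)\,e^{v_\ell+\psi(\ell+1-\alpha)-\psi(t+1+\alpha)}\\&\le\rho_\alpha\sum_\ell\omega_{1-\alpha}(\ell,t)\,e^{v_\ell}.\end{aligned}$$
Since $\sum_t\omega_{1-\alpha}(\ell,t)=1$, summing over $t$ gives
$$\sum_{t\ge0}\exp\Big(\sum_\ell\omega_\alpha(t,\ell)v_\ell\Big)\le\rho_\alpha\sum_{\ell\ge0}e^{v_\ell}.\tag9$$

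*Proof of Lemma 1.* Put $b_{-\ell}:=-2\psi(\ell+1-\alpha)$ for $\ell\ge0$. For $t\ge1$, let $b_t$ be the expectation of $b$ at the first nonpositive position of the walk started at $t$. By (7),
$$b_t=-2\pi\cot\pi\alpha-2\psi(t+\alpha).$$
Set $w_t:=e^{b_t}$ for $t\ge1$, and $w_0:=\sum_{\ell\ge0}e^{b_{-\ell}}$. Since $\psi(x)=\ln x+O(1/x)$, we have $w_t=\Theta(t^{-2})$ for $t\ge1$ and $w_0<\infty$.

Extend $a$ by $a_t=0$ for $t\le0$. Multiplying its generating function by $(1-X)^\alpha$ shows that $a_t=\sum_kq_ka_{t-k}$ for $t\ge s$. The sequence $b$ satisfies the same relation for $t\ge1$, by the Markov property. So for $t\ge0$, the value $(a+b)_{s+t}$ is the expectation of $a+b$ at the walk's first position below $s$:
$$(a+b)_{s+t}=\sum_\ell\omega_\alpha(t,\ell)\,(a+b)_{s-1-\ell}.$$
Now (9) with $v_\ell=(a+b)_{s-1-\ell}$ is the stated inequality. ∎

## B Lower bounds

We prove Theorem 4 by hiding a small game inside a large one.

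### B.1 Hiding strategies

Take a matrix $\mathbf G$ indexed by *types* $0,\dots,L$, and multiplicities $n_1,\dots,n_L\ge1$ with sum $H$. Put $n_0:=n-H$. Assign types $\tau:[n]\to\{0,\dots,L\}$ uniformly at random subject to these multiplicities, and let $\mathbf A_{ij}:=\mathbf G_{\tau(i)\tau(j)}$.

Our oracles first *select* a type, by a randomized rule that depends only on the input's total weight on each type. They then return a uniform index of that type, except that for type $0$ they return a uniform element of $[n]$. If the selected type is within distance $\delta'$ of the type of an exact Gibbs sample, the oracle has error at most $\delta'+H/n$.

A nonzero type is *hidden* until the end of the first round in which it is selected.

**Lemma 7.** *Suppose an algorithm obeys the resource bounds of Theorem 4 and outputs one index. Except with probability $O(Q^2\sqrt{H/n})$, neither its output nor the support of any of its calls contains an index whose type is hidden at that time.*

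*Proof.* Consider a simulated execution in which all oracles treat hidden types as type $0$. Condition on the selected types and the indices they occupy. The algorithm's state is then independent of the positions of the hidden types, and any given index has a hidden type with probability at most $H/n$. So the exceptional event has probability at most $(Q^2+1)H/n$ in the simulation.

Replace simulated steps by real steps one at a time, starting from the last, as in [BBBV97]. On the simulated state, a Gibbs call is affected with probability at most $QH/n$. An entry query has expected squared amplitude at most $2H/n$ on hidden indices. Replacing it therefore changes the joint state of the execution and $\tau$ by at most $2\sqrt{2H/n}$ in trace distance. Later steps do not increase this distance. Summing over at most $Q$ steps proves the lemma. ∎

In both constructions below, we apply Lemma 7 to an index drawn from the row strategy $u$ that the solver outputs. Both have $H=\mathrm{poly}(\epsilon^{-1})$. Taking $C$ large in Theorem 4 therefore makes the exceptional probability smaller than $\epsilon$, and ensures the lower bounds on $n$ and $n_0$ used below.

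### B.2 The bound on rounds

We may assume $c>\frac12$. Let $\alpha:=1-\frac1{2c}$ and $\rho:=\rho_\alpha$. Since $c<\kappa$, we have $\rho=1/\rho_{1/(2c)}<\frac\delta{1-\delta}$. Fix $\theta>0$ with
$$\delta':=\frac{(1+\theta)^2\rho}{1+(1+\theta)\rho}<\delta .$$

**The game.** Let $\mathbf F$ be the $L\times L$ matrix with $\mathbf F_{sk}:=\phi_\alpha(s-k)$. Let $\mathbf J$ be the $L\times L$ matrix with $\mathbf J_{k+1,k}=1$, $\mathbf J_{k,k+1}=-1$, and zeros elsewhere. Define a distribution on $[L]$ by $\nu_s:=\chi\,\phi_{1-\alpha}(L-s)$, where the normalizing factor satisfies $\chi=\Theta(L^{\alpha-1})$ and $\chi\le1$. By (2), $\mathbf F^\top\nu=\chi\mathbf 1$.

Let $\mathbf S$ be the skew-symmetric matrix on types $0,\dots,L$ that equals $\mathbf F\mathbf J\mathbf F^\top$ on $[L]\times[L]$ and has $\mathbf S_{s0}:=\chi\phi_\alpha(s-1)$ for $s\ge1$. Set $\mathbf G:=\frac14\mathbf S^\top$.

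Column $t$ of $\mathbf J\mathbf F^\top$ has $k$th entry $\mathbf F_{t,k-1}-\mathbf F_{t,k+1}$, where entries out of range are zero. This column is supported on $k\le t+1$. Its $\ell_1$ norm is at most $4$, because row $t$ of $\mathbf F$ rises from $0$ to $1$ and then drops to $0$. Hence $\mathbf G$ has entries in $[-1,1]$.

Since $\mathbf 1^\top\mathbf J=(e_1-e_L)^\top$,
$$[\nu^\top\mathbf S]_0=\chi^2,\qquad[\nu^\top\mathbf S]_t=\chi\big(\phi_\alpha(t-1)-\mathbf 1_{t=L}\big)\quad(t\ge1).\tag{10}$$
For every $t<L$, these values are at least
$$\mu:=\min\big(\chi^2,\chi\phi_\alpha(L-1)\big)=\Theta(L^{-1/c}).$$
Choose $L=\Theta(\epsilon^{-c})$ with $\mu\ge8\epsilon$.

**Equilibria use the last type.** Let $(u,v)$ be an $\epsilon$-approximate NE. As $\mathbf A$ is skew-symmetric, $\min_i[\mathbf Av]_i\le v^\top\mathbf Av=0$, and so $\mathbf A^\top u\le\epsilon$. If $u$ has mass $q$ on type $L$, then (10) gives
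$$4\epsilon\ge\mu(1-q)-q\ge\mu-2q.$$
Thus $q\ge2\epsilon$.

**The oracles.** With the weights of Lemma 1, let $W:=1/(\theta\min_{s\in[L]}w_s)=O(L^2)$ and $n_s:=\lceil Ww_s\rceil$. Then $Ww_s\le n_s\le(1+\theta)Ww_s$ and $H=O(L^2)$. We take $n$ large enough that $n_0\ge(Ww_0/\theta)^2$ and $H/n\le\delta-\delta'$.

By skew-symmetry, the row and column oracles have the same target distributions. Given an input $x\ge0$, let $4\xi_s$ be its total weight on type $s$. Let $t$ be the largest type in its support, with $t=0$ if $x=0$. Type $s$ has unnormalized Gibbs mass $n_se^{a_s}$, where $a:=\mathbf S\xi$. The oracle selects from this distribution conditioned on $s\le t+1$.

If $t\ge L-1$, the conditioning removes nothing. Otherwise, let $Z$ be the total mass and $U$ the mass removed. Here $\xi_L=0$, so (10) gives
$$\sum_{s\ge1}\nu_sa_s=\chi^2\xi_0-a_0\ge-a_0 .$$
Some $s\ge1$ therefore has $a_s\ge-a_0$, and $Z^2\ge n_0e^{a_0}e^{a_s}\ge n_0$. In particular, $Ww_0\le\theta Z$.

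For $s\ge1$ we have $a_s=[\mathbf Fr]_s$, where $r:=\mathbf J\mathbf F^\top(\xi_1,\dots,\xi_L)^\top+\chi\xi_0e_1$ is supported on $[t+1]$. Lemma 1 gives
$$U\le(1+\theta)\rho\,(Ww_0+Z-U)\le(1+\theta)\rho\,\big((1+\theta)Z-U\big).$$
Thus $U\le\delta'Z$, and the oracles have error at most $\delta$.

**Conclusion.** Outside the exceptional event of Lemma 7, induction shows that round $k$ selects only types at most $k$. After fewer than $L$ rounds, type $L$ is therefore still hidden. But a solver that succeeds with probability $\frac12$ yields an index of type $L$ with probability at least $\epsilon$, contradicting Lemma 7. So the solver needs $L=\Omega(\epsilon^{-c})$ rounds, and at least as many calls.

### B.3 The quadratic bound on calls

Let $d:=\lceil\epsilon^{-3}\rceil$. Take four-wise independent uniform signs $X_1,\dots,X_d$ on a uniform sample space $\Omega$ of size $\mathrm{poly}(d)$. Let $\Omega'$ be the subset on which $\frac1d\sum_tX_t\le\epsilon$. By Chebyshev's inequality, $\Pr[\Omega\setminus\Omega']\le\epsilon$.

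Use $L:=\max(d,|\Omega|)$ nonzero types, each of multiplicity one, and map the column types onto $\Omega'$. A row of type $t\in[d]$ has entry $X_t(\omega)$ in a column mapped to $\omega$. All other rows have every entry equal to $1$. The oracles select types from their exact Gibbs distributions, so their error is at most $H/n\le\delta$.

The uniform mixture of the $d$ sign rows shows that the value of the game is at most $\epsilon$. Every $\epsilon$-approximate NE therefore has $\mathbf A^\top u\le2\epsilon$. Let $\bar u\in\mathbb R^d$ be the part of $u$ on the sign rows, let $q$ be the remaining mass, and put $Y:=\sum_t\bar u_tX_t$. Then $Y+q\le2\epsilon$ on $\Omega'$ and $Y+q\le1$ everywhere. Hence $\mathbb E(Y+q)_+\le3\epsilon$.

As $\mathbb EY=0$, this gives $q\le3\epsilon$ and $\mathbb E|Y|=2\,\mathbb EY_+\le6\epsilon$. Four-wise independence gives $\mathbb EY^2=\|\bar u\|_2^2$ and $\mathbb EY^4\le3\|\bar u\|_2^4$. By Hölder's inequality, $\mathbb E|Y|\ge\|\bar u\|_2/\sqrt3$, so $\|\bar u\|_2\le11\epsilon$.

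Each call selects one type. After at most $(44\epsilon)^{-2}$ calls, the selected sign rows carry mass at most $\frac14$ under $u$, by the Cauchy–Schwarz inequality. For $\epsilon\le\frac1{12}$, at least half the mass of $u$ then lies on hidden types. A solver that succeeds with probability $\frac12$ would yield a hidden index with probability at least $\frac14$, contradicting Lemma 7. Together with Section B.2, this proves Theorem 4. ∎
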